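# A Nearly Optimal Dimension-Free Lower Bound for Convex Minimization with a Known Sparse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse secant methods use the known zeros of the Hessian to save gradient evaluations. We show that, when the dimension is unrestricted, no method can save more than a polylogarithmic factor over the accelerated gradient method in the worst case. There is a family of smooth strongly convex functions with condition number at most $\kappa$, and at most four Hessian nonzeros per row in known positions, on which every randomized method needs order $\sqrt\kappa/\log^6\kappa$ evaluations to halve the error. This holds even if an evaluation returns the derivatives of all orders. The functions are a known convex quadratic plus a separable convex function. Their dimension is exponential in nearly $\sqrt\kappa$, which is necessary for functions of this form.

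**Keywords:** Sparse Hessians, secant methods, evaluation complexity, unconstrained optimization

**Running Title:** Lower Bounds for Sparse Hessians

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $F$, and consider the system

$$F(x)=0. \tag{1.1}$$

We assume that for some $\mu>0$ and $\kappa\ge1$,

$$\mu I\preceq F'(x)\preceq\kappa\mu I\qquad\text{for all }x, \tag{1.2}$$

so that the solution $x^*$ is the unique minimizer of $f$. Suppose that we know a set of indices $K$, with at most $m$ in each row, outside which $F'$ vanishes.

The updates of Schubert [12], Marwil [6] and Toint [15] use $K$ to approximate $F'$ from few evaluations. Steihaug [14] showed that the sparse symmetric update can be replaced by any positive number of iterated projections without losing local superlinear convergence. One of his projection schemes contracts by the factor $1-1/m$, whatever the value of $n$. Similarly, the number of gradient differences needed to estimate $F'$ can be bounded in terms of $m$ alone [3]. One may therefore hope that sparsity reduces the total number of evaluations, by an amount that does not deteriorate as $n$ grows.

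To test this, we allow any method of the following form:

$$
\begin{array}{l}
\text{Given the known data of the problem}\\
\text{FOR } r=1 \text{ STEP } 1 \text{ UNTIL } T \text{ DO}\\
\qquad\text{Choose } x_r \text{ from the earlier results, possibly at random}\\
\qquad\text{Evaluate } f \text{ and all its derivatives at } x_r\\
\text{Return a point } \hat x.
\end{array}\tag{1.3}
$$

Arithmetic and storage are free. The method *succeeds* if

$$f(\hat x)-f(x^*)\le\tfrac12\big(f(0)-f(x^*)\big). \tag{1.4}$$

The accelerated gradient method [9] succeeds with $T=O(\sqrt\kappa)$ and makes no use of $K$. The question of this paper is whether knowing $K$ can lower the exponent $1/2$, in a bound that may depend on $m$ but not on $n$.

We show that it cannot, already for $m=4$. The classical lower bounds do not decide this, because they either restrict the method or make the Hessian dense. Our examples use the fact that a convex function of one variable can store one bit at each of many scales, while an evaluation reveals at most one of them. The method must discover at which scale to look.

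In Section 2, we study a random walk governed by hidden tables, and show that many rounds of reading are needed to follow it. In Section 3, we represent the walk by a sparse system of linear relations and convex penalties.

In Section 4, we prove a lower bound of order $N/\log^6N$, where $N=\min\{\sqrt\kappa,\log n\}$, and compare it with earlier work. We also show that $O(\log(n\kappa))$ evaluations suffice for functions of the form used in the lower bound.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $v_+=\max\{v,0\}$.

## 2. Walks with Hidden Levels

Fix an integer $h\ge6$ and let

$$p=6h,\qquad \Gamma=10^4h^2,\qquad H=2^{h+1}-1.$$

Number the nodes of the complete binary tree of depth $h$ by $1,\dots,H$ in preorder. The subtree of a node $t$ is then an interval $\{t,\dots,t^+-1\}$. Thus $1^+=H+1$, and the children $c<c'$ of $t$ satisfy $c=t+1$, $c^+=c'$ and $(c')^+=t^+$. For a node $t$ of depth $k$ let

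$$W_t=\Gamma\,2^{h-k}, \tag{2.1}$$

and let $W_{H+1}=1$.

A *word* is a string of bits divided into blocks $V_1,\dots,V_{H+1}$, where $V_t$ has $pW_t$ positions. For $t\le H$ let $R_t$ be the union of the blocks of the subtree of $t$, and let $R_{H+1}=V_{H+1}$. A *state* is a pair $(u,j)$, where $u$ is a word and the *level* $j$ is an integer between $0$ and $\sum_tW_t$.

For each $t\le H+1$, each level $j$ and each assignment of the bits outside $R_t$, draw an independent uniform permutation of $\{0,1\}^{R_t}$. Let $\pi_t(u,j)$ be the image of the substring $u|R_t$ under the permutation selected by $t$, $j$ and the other bits of $u$.

The walk $X_1,\dots,X_{H+2}$ starts at $X_1=(0,0)$. Step $t$ transforms $X_t=(u,j)$ into $X_{t+1}$ as follows.

1. Overwrite $u|R_t$ with $\pi_t(u,j)$.
2. If $t\le H$, draw $a$ uniformly from $\{0,\dots,W_t-1\}$. Redraw the first $pa$ bits of $V_t$ uniformly, complement bit $pa+1$ of $V_t$, and add $a$ to $j$.

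We call the draws in part 2 the *choices* of the walk. They use fresh randomness, independent of everything else.

**Lemma 2.1:** *Fix the permutations. Distinct sequences of choices before step $t$ give words that differ in some block $V_{t'}$ with $t'\le\min\{t-1,H\}$. Each reachable value $(u,j)$ of $X_t$ has probability $s_t(j)^2$, where*

$$s_t(j)=2^{-pj/2}(W_1\cdots W_{t-1})^{-1/2}. \tag{2.2}$$

**Proof.** The last position changed by part 2 is $pa+1$. Hence the old and new contents of the block determine $a$ and the redrawn bits. If two sequences of choices first differ at step $t'$, they therefore give different contents of $V_{t'}$, and no later step changes that block. Each outcome of part 2 at step $t'$ has probability $2^{-pa}/W_{t'}$, which gives (2.2). ∎

We store the permutations by coset coding, as in Ozarow and Wyner [11]. Let $M_t$ be the least power of two with $M_t\ge8|R_t|$. Fix an $|R_t|\times M_t$ matrix $G_t$ over $\mathbb F_2$ such that every nontrivial combination of its rows has more than $M_t/4$ ones. Such a matrix exists, since by Hoeffding's inequality a random matrix fails with probability at most $2^{|R_t|}e^{-M_t/8}<1$.

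Given the permutations, draw independently for each $(t,u,j)$ a *key* $y(t,u,j)\in\{0,1\}^{M_t}$, uniformly among the solutions of

$$G_t\,y=\pi_t(u,j). \tag{2.3}$$

The rows of $G_t$, together with any $M_t/4$ distinct coordinate vectors, are linearly independent. Hence any $M_t/4$ bits of a key are uniformly distributed, whatever the right side of (2.3).

A *reader* is a deterministic procedure that works for $T$ rounds. In each round, and for every triple $(t,u,i)$, it names at most two levels $j$. It is then told bit $i$ of $y(t,u,j)$ for these levels. Its requests may depend on the answers from earlier rounds. It does not see the walk.

Let $\alpha_r(t,u,j)$ be the fraction of the bits of $y(t,u,j)$ read in the first $r$ rounds. Let $\bar\alpha_r(t,u,j)$ be its average over the words that agree with $u$ outside $R_t$. Define the *exposure*

$$\beta_r=\alpha_r+2\bar\alpha_r .$$

It is nondecreasing in $r$, and it is determined by the answers from the first $r-1$ rounds. For each $t$ and $u$,

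$$\sum_j\big(\beta_r(t,u,j)-\beta_{r-1}(t,u,j)\big)\le6. \tag{2.4}$$

Let $\tau(t)$ be the first round with $\beta_r(t,X_t)\ge1/4$, and let $\tau(t)=\infty$ if there is none.

We write $\mathcal I(g,r)$ for the following information: the answers from the first $r$ rounds, the permutations of all steps other than $g$, and the choices before step $g$. It determines $X_1,\dots,X_g$.

**Lemma 2.2:** *Let $g\le H+1$ and $0\le r\le T$, and condition on $\mathcal I(g,r)$. If $\tau(g)>r$, then each value of $\pi_g(X_g)$ has probability at most $2\cdot2^{-|R_g|}$.*

**Proof.** Since the reader is deterministic, a given sequence of answers occurs exactly when certain key bits have certain values. Given the permutations, the probability of this is a product with one factor for each key. If $\alpha_r<1/4$ for a key, its factor does not depend on the permutations.

Consider the permutation selected by $X_g$, and condition further on its values at the arguments with $\alpha_r\ge1/4$. By Bayes' rule, it is a uniform bijection between the remaining arguments and the remaining values. Since $\beta_r(g,X_g)<1/4$, the argument used by the walk is among those remaining. Moreover $\bar\alpha_r(g,X_g)<1/8$, so more than half of the arguments remain. ∎

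**Lemma 2.3:** *Let $g\le H$, $g<t\le g^+$ and $1\le r\le T$. On the event $\tau(g)\ge r$,*

$$\mathbb E\big[\beta_r(t,X_t)-\beta_{r-1}(t,X_t)\mid\mathcal I(g,r-1)\big]\le\frac{12}{W_g}. \tag{2.5}$$

**Proof.** The conditioning fixes the nonnegative function $\beta_r-\beta_{r-1}$. By Lemma 2.2, the left side of (2.5) is at most twice the value that it would have if $\pi_g(X_g)$ were uniform. Assume that it is uniform.

Steps $g,\dots,t-1$ change only bits in $R_g$. Fix the numbers $a$ drawn in these steps, and hence the levels. Each subsequent application of part 1 is a bijection of the contents of $R_g$. Each application of part 2 also preserves the uniform distribution on these contents. Thus the word of $X_t$ is uniform on $R_g$ for all values of the numbers $a$, and so it is independent of the level of $X_t$.

The number $a$ drawn in step $g$ is an independent uniform summand of that level. Hence no level has probability greater than $1/W_g$. By (2.4), the expectation is at most $6/W_g$. ∎

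We can now show that the reader is unlikely to expose the last key used by the walk.

**Lemma 2.4:** *If $T=2^{h-6}$, then $\Pr(\tau(H+1)\le T)\le1/10$ for every reader.*

**Proof.** Call a node $g$ of depth $k$ *short* if

$$\tau(g)<\tau(g^+)\le\tau(g)+2^{h-k-1}.$$

No leaf is short. Call a node $g$ with children $c<c'$ *ordered* if

$$\tau(g)<\tau(c)<\tau(c')<\tau(g^+).$$

Associate with $g$ the interval $(\tau(g),\tau(g^+)]$. The children of an ordered node have disjoint nonempty intervals contained in that of their parent.

Let $g_0=1,g_1,\dots,g_h$ be a uniform path from the root to a leaf, independent of everything else. Let $g_k$ be its first node that is not both short and ordered. If $\tau(H+1)\le T$, then one of the following events occurs:

- (a) $\tau(H+1)\le\min\{T,\tau(1)\}$;
- (b) $\tau(1)<\tau(H+1)\le T$ and $g_k$ is not short;
- (c) $\tau(1)<\tau(H+1)\le T$ and $g_k$ is short but not ordered.

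*Event (a).* The exposure of $X_{H+1}$ grows by at least $1/4$ during the rounds

$$S_0=\{r:1\le r\le\min\{T,\tau(1)\}\}.$$

By Lemma 2.3 with $g=1$, its expected growth during these rounds is at most $12T/W_1\le12/\Gamma$. By Markov's inequality, (a) has probability at most $48/\Gamma$.

*Event (b).* Fix everything except the path, with $\tau(1)<\tau(H+1)\le T$. Consider the nodes that are not short and whose proper ancestors are all short and ordered. Their intervals are disjoint subsets of $(0,T]$. Such a node of depth $k$ has an interval longer than $2^{h-k-1}$, and it lies on the path with probability $2^{-k}$. Hence (b) has probability at most $2^{1-h}T=1/32$.

*Event (c).* Fix the path and a value $k<h$. Let $t_0=g_k$, let $t_1<t_2$ be its children, and let $t_3=g_k^+$. On the event (c) there is a largest $i\in\{0,1,2\}$ with $\tau(t_{i+1})\le\tau(t_i)$. Fix this value $i$ as well, and put $t=t_{i+1}$. Then

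$$\tau(t)\le\min\{\tau(t_i),\tau(g_k^+)\}\le T. \tag{2.6}$$

Let $g'_l=g_l$ for $l\le k$ and $g'_{k+1}=t_i$. For $1\le l\le k+1$ define

$$S_l=\big\{r\le T:\ \tau(g_{l-1})<r\le\min\{\tau(g'_l),\ \tau(g_{l-1})+2^{h-l}\}\big\},$$

omitting $S_{k+1}$ if $i=0$. The nodes $g_0,\dots,g_k$ are short and $g_0,\dots,g_{k-1}$ are ordered. With (2.6), this shows that every round $r\le\tau(t)$ belongs to $S_0$ or to one of the sets $S_l$.

We now bound the growth of the exposure of $X_t$ during $S_l$, without conditioning on (c). The event $r\in S_l$ is determined by $\mathcal I(g'_l,r-1)$, and it implies $\tau(g'_l)\ge r$. The node $g'_l$ has depth $l$ and satisfies $g'_l<t\le(g'_l)^+$. By Lemma 2.3 and (2.1), the expected growth is at most

$$\frac{12\,\mathbb E|S_l|}{\Gamma2^{h-l}}\le\frac{12}{\Gamma}.$$

The same bound holds for $S_0$. Hence (c), with the given $k$ and $i$, has probability at most $48(h+1)/\Gamma$.

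There are $3h$ pairs $(k,i)$. The three events therefore have total probability at most

$$\frac1{32}+\frac{48\,(1+3h(h+1))}{\Gamma}<\frac1{10}.\qquad∎$$

## 3. Sparse Representation of the Walk

We now construct a convex penalty that carries a value along the walk. A state of probability $s^2$ will be represented by a variable of size $s$, so that the level determines the scale of the variable.

Let

$$\delta=2^{-3h},\qquad D_t=M_t\log_2M_t,\qquad D=\sum_{t=1}^{H+1}D_t .$$

By (2.2), $s_t(j+1)=\delta s_t(j)$. A node of depth $k$ has $|R_t|\le(h+1)p\Gamma2^{h-k}$, so

$$M_t\le Ch^42^h,\qquad D\le Ch^62^h. \tag{3.1}$$

The keys will be stored in the following functions.

**Lemma 3.1:** *Fix $t$ and write $s_j=s_t(j)$. Let each level be marked either free or blocked. There is a convex function $\psi\ge0$, with $\psi(0)=0$ and $0\le\psi''\le1$ almost everywhere, such that:*

1. *If $j$ is free, then $\psi(s_j)\le5\delta s_j^2$.*
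2. *If $j$ is blocked, then $v\le6\delta s_j+\sqrt{2\psi(v)}+2\psi(v)/s_j$ for all $v$.*
3. *The mark of $j$ affects $\psi$ only on a compact interval $J_j$. These intervals are disjoint and do not depend on the marks.*

**Proof.** Let $a_j=6\delta s_j$ and $J_j=a_j+s_j[0,4]$. Since $J_{j+1}\subset(0,5\delta s_j)$, the intervals are disjoint. Let $\Omega$ be the union of the sets

$$a_j+s_j[1,3]\quad(j\text{ free}),\qquad a_j+s_j\big([0,1]\cup[3,4]\big)\quad(j\text{ blocked}),$$

and let

$$\psi(v)=\int_\Omega(v-w)_+\,dw .$$

The two possible sets for level $j$ have the same length and the same centroid, which proves the third property.

If $j$ is free, then $\Omega\cap[0,s_j]\subset[0,5\delta s_j]$, which proves the first. If $j$ is blocked and $v\ge a_j$, then

$$\psi(v)\ge\tfrac12\min\{(v-a_j)^2,\ s_j(v-a_j)\},$$

which proves the second. ∎

A *relation* is a homogeneous linear equation or inequality. Its *violation* is the absolute residual of the equation, or the amount by which the inequality fails.

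A *layer* is a group of equations $x'=Ux$ with $U^TU=I$. When layers are composed, the distance between the output and the exact image of the input is at most the sum of the Euclidean norms of their violations.

To *spread* a vector over a set of $\ell$ bits, we grow a binary tree of depth $\ell$ from each entry, with the equations

$$\text{child}=\text{parent}/\sqrt2 .$$

This is a composition of $\ell$ layers.

Introduce a variable $z_{t,u}$ for each $t\le H+2$ and each word $u$. For each $t\le H+1$ and each $u$, attach to $z=z_{t,u}$ a *unit* with its own variables. We write $M=M_t$ and let $I$ range over the dyadic subintervals of $[M]=\{1,\dots,M\}$. The unit has four parts.

*Reading.* Take variables $z_I$, with $z_{[M]}=z$, and impose $z_{I'}=z_I$ whenever $I'$ is a half of $I$. For each $i\in[M]$ impose

$$d_{i,0}+d_{i,1}=z_{\{i\}},\qquad c_{\{i\}}(\xi)=\frac{d_{i,0}+(-1)^\xi d_{i,1}}{\sqrt2},\quad \xi=0,1. \tag{3.2}$$

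Give $d_{i,\sigma}$ the penalty $\psi$ of Lemma 3.1, in which level $j$ is free exactly when bit $i$ of $y(t,u,j)$ equals $\sigma$.

*Multiplying.* For an interval $I$ with halves $I'$ and $I''$, take a vector $c_I$ indexed by $\{0,1\}^I$. Spread $c_{I'}$ over $I''$, $c_{I''}$ over $I'$, and $z_I$ over $I$. Call the results $c'$, $c''$ and $\bar z$. For all $\xi\in\{0,1\}^I$ and all signs $\sigma',\sigma''=\pm1$, impose the product inequalities of McCormick [7],

$$\sigma'\sigma''c_I(\xi)\ge\sigma'c'(\xi)+\sigma''c''(\xi)-\bar z(\xi). \tag{3.3}$$

*Transforming.* For $y\in\{0,1\}^M$ define the unit vectors

$$\chi_{I,y}(\xi)=2^{-|I|/2}(-1)^{\sum_{i\in I}y_i\xi_i}.$$

Apply to $c_{[M]}$ the $M$ orthogonal layers of the fast Walsh–Hadamard transform. Call the output variables $e(y)$. When these equations hold, $e(y)=\langle\chi_{[M],y},c_{[M]}\rangle$.

*Branching.* For each $y$, overwrite $u|R_t$ with $G_ty$ and apply part 2 of step $t$. This gives a distribution $q$ on successor words. Grow from $e(y)$ the binary tree of those prefixes of the new block $V_t$ that have positive probability. Impose

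$$\text{child}=\sqrt{\Pr(\text{child}\mid\text{parent})}\cdot\text{parent}.$$

The tree consists of $|V_t|\le M$ layers, and each leaf belongs to one successor word $v$. For $t=H+1$, the variable $e(y)$ is itself the only leaf.

It remains to connect the units. For each $t$ and $v$, at most $2^{|R_t|+M_t}$ leaves of step $t$ belong to the successor $v$. Make them the leaves of a binary *collecting tree* of depth at most $2M_t$, with root $z_{t+1,v}$ and the inequalities

$$\text{parent}\ge\text{child}.$$

Every relation has at most four variables, with coefficients of absolute value at most one. Every variable occurs in at most $C$ relations. Only the penalties $\psi$ depend on the permutations and keys.

Let $P_0(x)$ be the sum of all squared violations and all penalties $\psi$.

**Lemma 3.2:** *For all permutations and keys, there is a point $x^\circ$ that satisfies every relation and has*

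$$z^\circ_{1,0}=1,\qquad\|x^\circ\|^2\le CD,\qquad P_0(x^\circ)\le5\delta D .$$

**Proof.** For each reachable value $(u,j)$ of $X_t$, set $z_{t,u}=s=s_t(j)$. By Lemma 2.1, each word has at most one reachable level. If $t\le H+1$, let $y=y(t,u,j)$ and set

$$z_I=s,\qquad d_{i,y_i}=s,\qquad d_{i,1-y_i}=0,\qquad c_I=s\chi_{I,y}.$$

Determine the other variables of the unit from its equations. Each inequality (3.3) reduces to $ab\ge a+b-1$ with $a,b=\pm1$, and so it holds.

The transform gives $e(y)=s$ and makes the other outputs zero. The leaf below $e(y)$ that belongs to $v$ has the value $s\sqrt{q_v}$, which is the value already given to $z_{t+1,v}$. Give this value to the path between them in the collecting tree. By Lemma 2.1, no collecting tree is used twice. Set all remaining variables to zero.

Each reachable state contributes at most $CD_ts^2$ to $\|x^\circ\|^2$. By Lemma 3.1, it contributes at most $5\delta M_ts^2$ to $P_0(x^\circ)$. For each $t$, the numbers $s^2$ sum to one. ∎

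Conversely, a point with a small penalty must follow the walk. Given a point $x$ and $X_t=(u,j)$, let

$$Z_t=z_{t,u}/s_t(j).$$

In particular $Z_1=z_{1,0}$.

**Lemma 3.3:** *Fix the permutations, the keys and a point $x$. With the expectation taken over the choices of the walk,*

$$\mathbb E\,(Z_1-Z_{H+2})_+\le C\sqrt{DP_0(x)}+2P_0(x)+6\delta D. \tag{3.4}$$

**Proof.** Let $X=(u,j)$ be a reachable value of $X_t$, with $t\le H+1$. Let $s=s_t(j)$ and $y=y(t,u,j)$. Let $P_{t,X}$ be the part of $P_0(x)$ that comes from the unit $(t,u)$ and from the collecting trees of the successors of $X$. By Lemma 2.1, these parts are disjoint for distinct pairs $(t,X)$.

Define

$$\Delta_I=z_I-\langle\chi_{I,y},c_I\rangle .$$

If (3.2) holds, then $\Delta_{\{i\}}=d_{i,1-y_i}$. In (3.3), take for $\sigma'$ and $\sigma''$ the signs of the entries of $\chi_{I',y}$ and $\chi_{I'',y}$ selected by $\xi$. Multiply by $2^{-|I|/2}$ and sum over $\xi$. If all the relations hold, this gives

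$$\langle\chi_{I,y},c_I\rangle\ge\langle\chi_{I',y},c_{I'}\rangle+\langle\chi_{I'',y},c_{I''}\rangle-z_I ,$$

and hence

$$\Delta_I\le\Delta_{I'}+\Delta_{I''}. \tag{3.5}$$

At a general point, the right side of (3.5) must be increased by the violations of $z_{I'}=z_I$ and $z_{I''}=z_I$, the norm of the violations of (3.3), and the norms of the violations of the $2|I|$ spreading layers. The violations of (3.2) and of the transform enter in the same way.

When (3.5) is summed over all intervals, each of these groups of relations occurs once. There are at most $CD_t$ groups. The Cauchy–Schwarz inequality gives

$$z-e(y)\le\sum_id_{i,1-y_i}+C\sqrt{D_tP_{t,X}} .$$

Level $j$ is blocked for every $d_{i,1-y_i}$. Hence Lemma 3.1 gives

$$\big(z-e(y)\big)_+\le C\sqrt{D_tP_{t,X}}+2P_{t,X}/s+6\delta M_ts. \tag{3.6}$$

Next consider the branching tree of $e(y)$ and the collecting paths from its leaves. The tree has at most $M_t$ layers. The paths are disjoint and have length at most $2M_t$. Since $(\sqrt{q_v})_v$ is a unit vector,

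$$\sum_v\sqrt{q_v}\,\big(\sqrt{q_v}\,e(y)-z_{t+1,v}\big)_+\le C\sqrt{M_tP_{t,X}}. \tag{3.7}$$

The walk moves to the word $v$ with probability $q_v$, and then $Z_{t+1}=z_{t+1,v}/(s\sqrt{q_v})$. Thus $s\,\mathbb E[(Z_t-Z_{t+1})_+\mid X_t=X]$ is at most the sum of the left sides of (3.6) and (3.7). Since $\Pr(X_t=X)=s^2$,

$$\mathbb E\sum_t(Z_t-Z_{t+1})_+\le\sum_{t,X}\Big(Cs\sqrt{D_tP_{t,X}}+2P_{t,X}+6\delta M_ts^2\Big).$$

We have $\sum_{t,X}s^2D_t=D$ and $\sum_{t,X}P_{t,X}\le P_0(x)$. Another application of the Cauchy–Schwarz inequality gives (3.4). ∎

## 4. Functions with Sparse Hessians

In this section we consider functions

$$f(x)=\tfrac12x^TAx-b^Tx+\sum_{i=1}^n\phi_i(x_i) \tag{4.1}$$

under the following conditions.

1. $A$ is symmetric and positive semidefinite.
2. Each $\phi_i$ is convex and infinitely differentiable.
3. The bounds (1.2) hold.
4. The method knows $A$, $b$, $\mu$ and $\kappa$.

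Thus the method knows every off-diagonal entry of the Hessian, as well as its pattern.

We first reduce the number of nonzeros in a row to four.

**Lemma 4.1:** *After adding variables, there is a function $P$ that is a sum of squared linear forms, terms $(x_i)_+^2$, and the penalties $\psi$ of Section 3, with the following properties. The matrix of its quadratic part has at most four nonzeros per row, and only the penalties $\psi$ depend on the permutations and keys. For an absolute constant $C_0\ge1$, we have $\nabla^2P\preceq C_0I$ almost everywhere and*

$$\mathbb E\,(Z_1-Z_{H+2})_+\le C_0\big(\sqrt{DP(x)}+P(x)\big)+6\delta D. \tag{4.2}$$

*Moreover, $x^\circ$ extends to a point with $\|x^\circ\|^2\le C_0D$ and $P(x^\circ)\le5\delta D$.*

**Proof.** Replace each inequality $a^Tx\ge0$ by an equation $a^Tx+v=0$, where $v$ is a new variable with the penalty $v_+^2$. Use partial sums to split every equation into equations with at most three variables.

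If a variable now occurs in $k$ equations, attach to it a path of $k$ copies. Attach one pendant copy to each of these, and use one pendant copy in each of the $k$ equations in place of the variable. Impose equality along all the new edges. Every variable then shares an equation with at most three other variables.

Let $P$ be the sum of the squared residuals of all equations and of all penalties. The bound on $\nabla^2P$ follows because the coefficients and the numbers of occurrences are bounded.

Each original violation is at most a bounded combination of boundedly many new absolute residuals and terms $v_+$. Each of these is used boundedly many times. Hence $P_0\le CP$, and (4.2) follows from Lemma 3.3.

Finally, extend $x^\circ$ so that the new equations hold. Its slack variables are nonpositive, and its squared norm grows by at most a constant factor. ∎

**Theorem 4.2:** *There are absolute constants $c>0$ and $N_0$ with the following property. Let*

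$$N=\min\{\sqrt\kappa,\log n\}\ge N_0 .$$

*Then there are data $A$, $b$ and $\mu$, with at most four nonzeros in each row of $A$, such that for every method (1.3) with*

$$T\le cN/\log^6N$$

*there is a function (4.1), satisfying conditions 1–4, on which the method succeeds with probability at most $1/4$.*

**Proof.** Take $h$ sufficiently large, and let

$$\lambda=\frac1{(400C_0)^2D},\qquad\mu=\frac{\lambda}{5C_0D}.$$

Form $\tilde P$ from $P$ by convolving each penalty of one variable with an even, smooth probability density supported in $[-\rho,\rho]$. This increases each penalty by an amount between $0$ and $\rho^2$. Choose $\rho$, independently of the keys, so that

$$P\le\tilde P\le P+\lambda/10$$

and so that the gaps between the intervals $J_j$ of Lemma 3.1 exceed $4\rho$. Define

$$f(x)=\tilde P(x)+\lambda(z_{1,0}-1)^2+\tfrac\mu2\|x\|^2. \tag{4.3}$$

This function has the form (4.1), with $A$ and $b$ independent of the permutations and keys. Its Hessian lies between $\mu I$ and $CI$. By (3.1), the square root of its condition number is at most $Ch^62^h$. Words and keys have at most $Ch^42^h$ bits, so the logarithm of the number of variables is at most $Ch^42^h$.

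We may therefore choose $h$ so that the condition number is at most $\kappa$, the dimension is at most $n$, and

$$2^{h-6}\ge cN/\log^6N .$$

Additional variables enter (4.3) only through its last term. It suffices to treat $T=2^{h-6}$.

Draw the permutations and keys as in Section 2, and first consider a deterministic method. At a point of evaluation, each variable $d_{i,\sigma}$ is within $2\rho$ of at most one interval $J_j$. By Lemma 3.1, at most one key bit is needed to determine its smoothed penalty near that point. There are two such variables for each $(t,u,i)$. Hence one round of a reader determines $f$ and all its derivatives at the point. The method can thus be simulated by a reader, whose answers determine $\hat x$.

Let $\mathcal E$ be the event

$$\|\hat x\|^2\le7C_0D\quad\text{and}\quad Z_{H+2}\ge1/10,$$

where the quantities $Z_t$ are formed from $\hat x$. We bound its probability from both sides.

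Since $\delta D^2\to0$ as $h\to\infty$, we may assume $5\delta D\le\lambda/10$. Then $f(x^\circ)\le0.3\lambda$ and $f(0)\le1.1\lambda$. If the method succeeds, (1.4) gives $f(\hat x)\le0.7\lambda$. It follows that

$$\|\hat x\|^2\le7C_0D,\qquad Z_1\ge1-\sqrt{0.7}>0.16,\qquad P(\hat x)\le\lambda .$$

By (4.2), the expectation of $(Z_1-Z_{H+2})_+$ over the walk is at most $1/100$. Hence this quantity exceeds $0.06$ with probability at most $1/6$, and

$$\Pr(\mathcal E)\ge\tfrac56\Pr(\text{success}). \tag{4.4}$$

For the upper bound, condition on $\mathcal I(H+1,T)$. This fixes $\hat x$ and $X_{H+1}=(u,j)$. Let $s=s_{H+1}(j)=s_{H+2}(j)$. Let $Q(u)$ be the sum of the squares of the entries $z_{H+2,v}$ of $\hat x$ for which $v$ agrees with $u$ outside $V_{H+1}$. At most $100Q(u)/s^2$ of these entries are as large as $s/10$.

If $\tau(H+1)>T$, Lemma 2.2 therefore bounds the conditional probability of $\mathcal E$ by

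$$200\cdot2^{-p}\,Q(u)/s^2 .$$

That conditional probability is zero if $\|\hat x\|^2>7C_0D$.

By Lemma 2.1, the reachable values of $X_{H+1}$ have probabilities $s^2$, and their words differ outside $V_{H+1}$. Thus the average of $Q(u)/s^2$ over the walk is at most $\|\hat x\|^2$. Using Lemma 2.4, we obtain for large $h$

$$\Pr(\mathcal E)\le\tfrac1{10}+1400\,C_0D\,2^{-p}\le\tfrac15. \tag{4.5}$$

By (4.4) and (4.5), the method succeeds with probability at most $6/25$.

For a randomized method, this holds for every value of its random seed. Averaging over the seed shows that, for some function in the finite family (4.3), the probability of success is at most $6/25<1/4$. ∎

When $n$ is unrestricted, the number of evaluations needed for (1.4) with four nonzeros per row is thus between $c\sqrt\kappa/\log^6\kappa$ and $C\sqrt\kappa$, for large $\kappa$. Taking $\log n$ close to $\sqrt\kappa$ also shows that any upper bound $C\kappa^a(\log n)^{a'}$ for all such problems must have $2a+a'\ge1$.

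Lower bounds of order $\sqrt\kappa$ go back to Nemirovski and Yudin [8]. Nesterov's example [9] is tridiagonal, but its analysis requires the iterates to stay in the span of the observed gradients. A method that uses the pattern recovers the gradient map of a tridiagonal quadratic from four evaluations [3].

Woodworth and Srebro [16] and Shamir [13] treat unrestricted randomized methods, and Arjevani, Shamir and Shiff [1] treat higher derivatives. These results hide a basis of the variables, which makes the Hessian dense. In Theorem 4.2 the coordinates and all off-diagonal entries are known.

Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize a sum of convex terms, each in few variables, with nearly linearly many subgradients of individual terms. They choose the terms one after another and allow a logarithmic factor in the problem size, so their count is different from the one considered here.

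Section 2 is a form of pointer chasing; see Nisan and Wigderson [10]. Changing the level on all time scales was suggested by the unpredictable paths of Benjamini, Pemantle and Peres [2].

We now show that the size of our examples is necessary for the form (4.1). The proof uses piecewise linear models, in the spirit of Hochbaum and Shanthikumar [5].

**Theorem 4.3:** *For functions (4.1) satisfying conditions 1–4, there is a deterministic method that succeeds after $O(\log(2n\kappa))$ gradient evaluations.*

**Proof.** Let $L=\kappa\mu$, so that $\phi_i''\le L$. At a point $x\ne x^*$ put

$$R=\frac{\|F(x)\|}{\mu},\qquad\eta=\frac{\|F(x)\|}{L\sqrt{8n}} .$$

Then $\|x-x^*\|\le R$. Let $\mathbf 1$ be the vector of ones. Evaluate $F$ at the points $x\pm2^k\eta\mathbf 1$, for $0\le k\le\lceil\log_2(R/\eta)\rceil$. Since $A$ and $b$ are known, this gives all the numbers $\phi_i'(x_i\pm2^k\eta)$.

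Define a piecewise linear function $\hat\phi_i$ with $\hat\phi_i(0)=0$ and breakpoints $0,\pm2^k\eta$. On each piece its slope is $\phi_i'(x_i+w)$, where $w$ is the endpoint farther from zero.

For $v>0$, the slope at $v$ is at least $\phi_i'(x_i+v)$. It is at most $\phi_i'(x_i+2v)$, except on $(0,\eta/2)$, where the excess is at most $L\eta$. Integrating, and arguing symmetrically for $v<0$, we obtain for $|v|\le R$

$$\phi_i(x_i+v)-\phi_i(x_i)\le\hat\phi_i(v)\le\tfrac12\big(\phi_i(x_i+2v)-\phi_i(x_i)\big)+\tfrac12L\eta^2. \tag{4.6}$$

Let $x_+=x+v$, where $v$ minimizes

$$\tfrac12(x+v)^TA(x+v)-b^T(x+v)+\sum_i\hat\phi_i(v_i)$$

subject to $\|v\|_\infty\le R$. Compare the minimum with the value at $(x^*-x)/2$. By (4.6) and the convexity of the quadratic part,

$$f(x_+)-f(x^*)\le\tfrac12\big(f(x)-f(x^*)\big)+\frac{\|F(x)\|^2}{16L}\le\tfrac58\big(f(x)-f(x^*)\big),$$

where we used $\|F(x)\|^2\le2L(f(x)-f(x^*))$. Two such steps from $x=0$ give (1.4). ∎

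For functions (4.1) with large $\kappa$ and $n\ge\kappa$, the number of evaluations is therefore $N=\min\{\sqrt\kappa,\log n\}$, up to a factor of order $\log^6N$. Theorem 4.3 uses the form (4.1) and makes no claim about general sparse Hessians.

The functions (4.3) have Lipschitz continuous Hessians, so the local superlinear results of [14] apply to them. Their Lipschitz constants grow with the dimension, however, and those results require a sufficiently good starting point and matrix. Theorem 4.2 concerns the work needed to halve the initial error. It does not show that the bound grows by a further factor $\log(1/\varepsilon)$ at relative accuracy $\varepsilon$.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization", *Mathematical Programming* 178 (2019) 327–360.

[2] I. Benjamini, R. Pemantle and Y. Peres, "Unpredictable paths and percolation", *Annals of Probability* 26 (1998) 1198–1211.

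[3] A.R. Curtis, M.J.D. Powell and J.K. Reid, "On the estimation of sparse Jacobian matrices", *Journal of the Institute of Mathematics and its Applications* 13 (1974) 117–119.

[4] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811 (2022).

[5] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37 (1990) 843–862.

[6] E.S. Marwil, "Exploiting sparsity in Newton-like methods", Ph.D. thesis, Cornell University (Ithaca, NY, 1978).

[7] G.P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I", *Mathematical Programming* 10 (1976) 147–175.

[8] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

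[10] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited", *SIAM Journal on Computing* 22 (1993) 211–219.

[11] L.H. Ozarow and A.D. Wyner, "Wire-tap channel II", *AT&T Bell Laboratories Technical Journal* 63 (1984) 2135–2157.

[12] L.K. Schubert, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian", *Mathematics of Computation* 24 (1970) 27–30.

[13] O. Shamir, "A simple complexity lower bound for solving $Ax=b$", arXiv:2609.10874 (2026).

[14] T. Steihaug, "Local and superlinear convergence for truncated iterated projections methods", Technical Report MASC TR81-2, Department of Mathematical Sciences, Rice University (Houston, TX).

[15] Ph.L. Toint, "On sparse and symmetric matrix updating subject to a linear equation", *Mathematics of Computation* 31 (1977) 954–961.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", arXiv:1605.08003 (2016).
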